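\documentclass[aps,pre,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\begin{document}
\title{Stable Cluster States Are Frequency Locked in an All-to-All Excitatory Integrate-and-Fire Network with Two Periodic Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when identical leaky integrate-and-fire neurons, coupled all to all by instantaneous excitatory pulses, can fail to synchronize under a common time-dependent input.
The network has any finite size, and the weights are arbitrary positive numbers that depend only on the sending neuron.
The input is nonnegative, carries bounded charge per unit time, and can fire an isolated neuron in bounded time.
A state with two or more clusters is called stable if sufficiently small fluctuations of the thresholds never merge two of them.
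We prove four results.
(1) For every such input, a stable cluster state has zero gain: a small change of the threshold alters its spike count by an amount that stays bounded for all time.
(2) For two inputs with periods $T_1$ and $T_2$, each with at most one $\delta$ pulse per period, its firing rate is a rational combination of $1/T_1$ and $1/T_2$. The rate is given by a scalar recursion that does not involve the initial potentials.
(3) With these inputs and a weak escape noise, the network almost surely either synchronizes completely in finite time or fires at such a rate.
(4) For two incommensurate $\delta$-pulse trains that never coincide, and for generic time constant and threshold, the same alternative holds without noise from every initial state, and it is decided within a bounded time.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Neurons that exchange excitatory pulses tend to fire together.
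Peskin~\cite{Peskin} described this tendency with identical leaky integrate-and-fire units coupled all to all, and Mirollo and Strogatz~\cite{MS} proved that his model synchronizes from almost every initial state.
Later studies have treated nonidentical units, the continuum limit, and the statistics of clusters~\cite{SU,Mauroy,OKS}.
In these theories the input is constant in time.

A cortical population, however, receives signals that vary in time.
Hashizume and Araki~\cite{HA} represented bottom-up and top-down signals by two periodic pulse trains and asked which periods, amplitudes, and synaptic weights allow synchrony.
They replaced the network by two neurons and a constant effective input, identified synchrony with firing at a common period, and derived a self-consistent equation for that period.
As they pointed out, this method gives no information on stability or transients.
Here we take up their question for the network itself, with synchrony meaning simultaneous firing.
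The answer for constant input does not carry over, because two pulse trains can keep two groups of neurons firing in turn forever.

For time-dependent inputs, the global theory has mostly concerned a single neuron.
It covers phase locking to a periodic input~\cite{KHR,Brette} and the existence of the firing rate for classes of almost periodic inputs~\cite{KNS}.
Brette and Guigon~\cite{BG} argued that aperiodic inputs make spike times reproducible.
For quasiperiodically forced circle homeomorphisms, Bjerkl\"ov and J\"ager~\cite{BJ} proved that the rotation number can lock only at values rationally related to the forcing, in analogy with the gap labeling of Johnson and Moser~\cite{JM}.
For coupled neurons there are linear stability analyses of periodically forced pairs~\cite{CB}, numerical studies of forced networks~\cite{OTP}, and estimates of the probability of synchrony under Poisson inputs~\cite{NKKC}.
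We know of no earlier theorem that describes the behavior of the coupled network from all initial states under two periodic inputs.

The purpose of this paper is to show that stable asynchrony requires locking to the inputs.
In the all-to-all network defined in section~\ref{sec2}, at every size and every positive coupling strength, two or more clusters can stay apart stably only if each neuron fires at a rate
\begin{equation}
\rho=\frac1K\left(\frac{m_1}{T_1}+\frac{m_2}{T_2}\right),\qquad m_1,m_2\in\mathbb Z,\quad K\in\mathbb N.\label{rate}
\end{equation}
Here $T_1$ and $T_2$ are the periods of two nonnegative inputs, each with at most one $\delta$ pulse per period, which together can fire an isolated neuron.
The main difficulty is to exclude states in which the clusters keep their distance while they speed up or slow down together.
Such states do exist with slow synapses~\cite{AvV}.
The theory of circle maps cannot exclude them, since the network dynamics is multidimensional and discontinuous.

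In section~\ref{sec2}, we define the model and derive an order property of its spike times.
In section~\ref{sec3}, we combine this property with a counting argument and prove that stable cluster states have zero gain. No periodicity is needed there.
In section~\ref{sec4}, we deduce Eq.~(\ref{rate}) and an exact self-consistent recursion for $\rho$.
We then show that the network either synchronizes or fires at one of these rates.
Section~\ref{sec5} proves this under weak noise, and section~\ref{sec6} proves it without noise for two incommensurate pulse trains with generic parameters.

\section{Network model and cluster states}\label{sec2}
We consider $N$ neurons whose membrane potentials obey
\begin{equation}
\frac{dV_i}{dt}=-\frac{V_i}{\tau}+J(t)+\sum_{j}w_j\sum_{\text{spikes $t'$ of $j$}}\delta(t-t').\label{model}
\end{equation}
The weights $w_j$ are positive. We write $w(A)=\sum_{j\in A}w_j$ and $W=\sum_jw_j$.
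A neuron fires at the threshold $\theta$ and is reset to $0$.
Neurons that are brought to threshold by these spikes fire at the same instant and are also reset to $0$.
We use units with $\tau=\theta=1$, except where these parameters are varied.

The input $J$ is a nonnegative measure on the time axis, so it may contain $\delta$ pulses. We put
\begin{equation}
G(t)=\int_{(-\infty,t]}e^{s}J(ds),\qquad H_a(t)=G(t)-ae^t,
\end{equation}
and we make two assumptions throughout.
\begin{itemize}
\item[(A1)] The charge $J([t,t+1])$ is bounded in $t$.
\item[(A2)] There are $L,\varepsilon_0>0$ such that for every $s$, some $t\in(s,s+L)$ satisfies $e^{-t}[G(t)-G(s)]\ge1+\varepsilon_0$.
\end{itemize}
Thus an isolated neuron fires within a time $L$ of each reset, even if its threshold is slightly raised.

To define stability, we allow the threshold to be uncertain by $\varepsilon$, where always
$0\le\varepsilon\le\min\{\varepsilon_0,\frac14,\frac12\min_jw_j\}$.
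The value $V_i(t)$ includes an input pulse at time $t$, but not the spikes at time $t$.
A \emph{state} is a time together with $N$ nonnegative potentials.
An \emph{$\varepsilon$-trajectory} follows Eq.~(\ref{model}) from a state, over a finite or infinite time interval, with finitely many spikes in bounded time.
At every time, the set $A$ of firing neurons (usually empty) must satisfy two conditions.
\begin{itemize}
\item[(i)] The members of $A$ can be listed so that the potential of each, plus the weights of the earlier members, is at least $1-\varepsilon$.
\item[(ii)] Every $j\notin A$ has $V_j+w(A)<1+\varepsilon$.
\end{itemize}
The members of $A$ are reset to $0$, and the other neurons receive $w(A)$.
We call a nonempty $A$ a \emph{volley}. The case $\varepsilon=0$ is the usual noiseless dynamics.

If $i\in A$ and $V_j\ge V_i$, then $V_j+w(A)\ge1-\varepsilon+w_i\ge1+\varepsilon$, so $j\in A$.
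Hence neurons with equal potentials stay together, and we call such a group a \emph{cluster}.
Every volley contains the cluster of highest potential, the \emph{top cluster}.
A volley that contains a further cluster is a \emph{merger}.
The number $k$ of clusters changes only at mergers, and the network is synchronized when $k=1$.
Between mergers the clusters fire in a fixed cyclic order.
We call this cyclically ordered partition of the neurons the \emph{pattern}.
By (A2), every neuron fires in every open time interval of length $L$.

A state with $k\ge2$ is \emph{$\varepsilon$-stable} if no $\varepsilon$-trajectory from it contains a merger.
It is a \emph{stable cluster state} if it is $\varepsilon$-stable for some $\varepsilon>0$.
Along any $\varepsilon$-trajectory from an $\varepsilon$-stable state we have the following property.
\begin{itemize}
\item[(S)] Whenever the top cluster has potential at least $1-\varepsilon$, its firing would leave all potentials below $1-\varepsilon$.
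\end{itemize}
Otherwise we could append another neuron to the list in (i), and keep appending until (ii) holds. This would be a merger.

Now consider an $\varepsilon$-trajectory that keeps a pattern with $k\ge2$ clusters forever.
Let $t_n$ be its volley times, and let $u_n=u_{n+k}>0$ be the total weight of volley $n$.
Its volley count is $M(t)=\max\{n:t_n\le t\}$.
From just after volley $n-1$ until volley $n$, the top cluster has potential $e^{-t}[G(t)-z_n]$, where
\begin{equation}
z_n=G(t_{n-k})-\sum_{j=1}^{k-1}u_{n-j}e^{t_{n-j}}.\label{z}
\end{equation}
This potential is at least $a$ exactly when $z_n\le H_a(t)$. Conditions (i) and (ii) therefore give
\begin{equation}
H_{1+\varepsilon}(s)<z_n\le H_{1-\varepsilon}(t_n)\qquad(t_{n-1}\le s<t_n).\label{band}
\end{equation}
If the trajectory starts from an $\varepsilon$-stable state, then (S) also gives
\begin{equation}
z_{n+1}>H_{1-\varepsilon}(t_n)\ge z_n.\label{inc}
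\end{equation}

The signs in Eq.~(\ref{z}) are essential.
A later reset delays a cluster, while later spikes of the other clusters advance it, because their effect has less time to leak away.
This limits how far one trajectory can overtake another.

\begin{lemma}\label{order}
Let $(t_n)$ and $(t'_n)$ keep the same pattern with $k\ge2$ forever, and number them so that the same cluster fires volley $n$ in both.
Suppose that $t_p\ge t'_p$ and that, for all $n\ge p+k$,
\begin{equation}
t'_{n-k}<t_n<t'_n\quad\Longrightarrow\quad z_n\le z'_n.\label{star}
\end{equation}
Then $M(s)<M'(s)+k$ for all $s\ge t'_p$.
\end{lemma}
\begin{proof}
Suppose that $t_q\ge t'_q$ for some $q\ge p$, but $t_m<t'_m$ for $q<m\le q+k$.
For $n=q+k$ we then have $t'_{n-k}<t_n<t'_n$.
Since $G$ is nondecreasing and the sum in Eq.~(\ref{z}) is not empty, we also have $z_n>z'_n$. This contradicts (\ref{star}).
Hence any $k$ consecutive indices larger than $p$ include an $m$ with $t_m\ge t'_m$.
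Among $M'(s)+1,\dots,M'(s)+k$ we thus find an $m$ with $t_m>s$.
\end{proof}

\section{Zero gain under a general input}\label{sec3}
In this section the input satisfies only (A1) and (A2).
We fix an $\varepsilon$-stable state with pattern $\pi$ and show that the threshold has no lasting effect on its spike count.
We first restrict the spikes to a grid, so that finitely many configurations remain at each time.
We then change the firing decisions one at a time and prove that no change gains or loses a spike.

Choose grid times $g_i\to\infty$, beginning at the initial time, such that $J((g_{i-1},g_i))\le\varepsilon/4$ and the number of grid times per unit interval is bounded.
By (A1), it suffices to take each $g_i\le g_{i-1}+1$ as large as possible.
In a \emph{run}, volleys occur only at grid times and consist of the top cluster.
At a grid time this cluster may fire if its potential is at least $1-\varepsilon/2$, and it must fire if its potential is at least $1+\varepsilon/2$.
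By induction and (S), all potentials are below $1+\varepsilon/2$ just after each grid time, and hence below $1+\varepsilon$ until the next one.
Every run from our state is therefore an $\varepsilon$-trajectory and satisfies Eq.~(\ref{inc}).

Follow one run until every cluster has fired, and call that grid time $g_0$.
The \emph{configuration} of a run at $g_i$ consists of $M(g_i)$ modulo $k$ and the last $k$ volley times.
Let $X_i$ be the set of configurations at $g_i$ of all continuations.
The last $k$ volleys lie within a time $L$ of $g_i$, so $|X_i|$ is bounded.

Each $x\in X_{i-1}$ determines the potential $v(x)$ of the top cluster at $g_i$.
A \emph{rule} at $g_i$ is a set $F\subset X_{i-1}$ of configurations that fire there, subject to
\begin{gather}
\{v\ge1+\varepsilon/2\}\subset F\subset\{v\ge1-\varepsilon/2\},\notag\\
v(x)\ge v(x')\quad\text{for }x\in F,\ x'\notin F.\label{rule}
\end{gather}
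Ties may be broken arbitrarily.
A rule defines a map $X_{i-1}\to X_i$.
A \emph{word} is a finite sequence of rules at consecutive grid times, and it acts by composition.

Two runs that use the same rule at the time $s=t_n$ satisfy (\ref{star}) for that $n$.
To see this, choose $m\le n$ with $t'_{m-1}\le s<t'_m$.
If $t'_{m-1}=s$, then $z'_m>H_{1-\varepsilon}(s)\ge z_n$ by Eq.~(\ref{inc}).
Otherwise the first run fires at $s$ and the second does not, so $z_n\le z'_m$ by Eq.~(\ref{rule}).
In both cases $z_n\le z'_m\le z'_n$.

Let $r_i$ be the smallest size of the image of $X_i$ under a word.
Putting a rule in front of a word does not enlarge its image, so $r_i\le r_{i+1}$.
Since the $r_i$ are bounded, $r_i=r$ for all $i\ge i_0$, with suitable $r$ and $i_0$.
Fix a word that maps $X_{i_0}$ onto a set $Y\subset X_{i_1}$ of size $r$.
By minimality, every word that starts from $X_{i_1}$ is injective on $Y$.

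Let $f$ and $f'$ be any two words from $X_{i_1}$ to $X_j$.
Choose a word $h$ that maps $X_j$ onto a set $Z\subset X_{j'}$ of size $r$.
Both $hf$ and $hf'$ map $Y$ bijectively onto $Z$.
For $y\in Y$, consider the two runs from $y$ under these words, continued after $g_{j'}$ by common rules.
We claim that
\begin{equation}
M(g_{j'})=M'(g_{j'}).\label{equal}
\end{equation}

Any rule can be reduced to $\{v\ge1+\varepsilon/2\}$, through rules, by repeatedly removing an element with the least $v$.
So it suffices to prove Eq.~(\ref{equal}) when $f$ and $f'$ differ only in the decision for one configuration $x$ at one time $g_i$.
If the run from $y$ does not pass through $x$, nothing changes.
If it does, then by injectivity the other $r-1$ runs from $Y$ avoid $x$, and their end points in $Z$ are unchanged.
Only one point of $Z$ remains, so $hf(y)=hf'(y)$.
In particular, the two counts at $g_{j'}$ agree modulo $k$.

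Let $p$ be the last volley before $g_i$, so that $t_p=t'_p$.
In both runs, every volley $n\ge p+k\ge p+2$ occurs after $g_i$, where the rules agree.
Lemma~\ref{order} therefore applies in both directions, and the two counts differ by less than $k$.
This proves Eq.~(\ref{equal}).

For arbitrary $f$ and $f'$ it follows that
\begin{equation}
|M(g_j)-M'(g_j)|\le k.\label{close}
\end{equation}
Indeed, suppose that $M'(g_j)>M(g_j)+k$.
Lower all indices of the second run by $k$ and take $p=M(g_j)+1$. Then $t_p>g_j\ge t'_p$.
The rules agree after $g_j$, so Lemma~\ref{order} gives $M(g_{j'})<M'(g_{j'})$ in the original numbering. This contradicts Eq.~(\ref{equal}).

We apply Eq.~(\ref{close}) to two runs from the same $y\in Y$.
The \emph{fast run} $(t^+_n)$ always uses the rule $\{v\ge1-\varepsilon/2\}$, and the \emph{slow run} $(t^-_n)$ always uses $\{v\ge1+\varepsilon/2\}$.
Their counts differ by at most $k$ at all times. For large $n$ they satisfy
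\begin{align}
z^+_n&>H_{1-\varepsilon/4}(s)\qquad(t^+_{n-1}\le s<t^+_n),\label{fast}\\
z^-_n&\le H_{1+\varepsilon/2}(t^-_n).\label{slow}
\end{align}

It remains to remove the grid. Put
\begin{equation}
\eta=\frac{\varepsilon}{2+4ke^L},
\end{equation}
and let $(t_n)$ be any $\eta$-trajectory that keeps the pattern $\pi$ forever.
It need not start from the stable state.
In each of the two comparisons below, we take $p$ large and shift the indices by a multiple of $k$ to meet the first hypothesis of Lemma~\ref{order}.

First let $t^+_{n-k}<s=t_n<t^+_n$, and choose $m\le n$ with $t^+_{m-1}\le s<t^+_m$.
Since $\eta\le\varepsilon/4$, Eqs.~(\ref{band}), (\ref{fast}), and (\ref{inc}) give
$z_n\le H_{1-\eta}(s)<z^+_m\le z^+_n$.
By Lemma~\ref{order}, $M-M^+$ is bounded above.

Next let $t_{n-k}<s=t^-_n<t_n$, and choose $m$ with $t_{m-1}\le s<t_m$. Then $n-k<m\le n$.
Equation~(\ref{band}) gives $z_m>H_{1+\eta}(s)$ and $z_{j+1}>z_j-2\eta e^{t_j}$.
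For $j<n$ we have $t_j<t_{n-k}+L<s+L$. Consequently,
\begin{equation}
z_n>H_{1+\eta}(s)-2\eta ke^{L+s}=H_{1+\varepsilon/2}(s)\ge z^-_n.
\end{equation}
By Lemma~\ref{order}, $M^--M$ is bounded above.
Since $M^+-M^-$ is bounded, we have proved our first result.

\begin{theorem}\label{gain}
Assume (A1) and (A2), and let $\pi$ be the pattern of a stable cluster state.
There is $\eta>0$ such that the volley counts of any two $\eta$-trajectories that keep the pattern $\pi$ forever have a bounded difference.
\end{theorem}

For example, start from a stable cluster state and shift the threshold by less than $\eta$, or add a constant current of magnitude less than $\eta$.
The resulting spike train is that of an $\eta$-trajectory of the original network, so the number of spikes changes by a bounded amount.

\section{Frequency locking with two periodic inputs}\label{sec4}
From now on we assume the following.
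\begin{itemize}
\item[(P)] The input is $J=J_1+J_2$, where $J_l$ is nonnegative, has period $T_l$, and has finite charge and at most one $\delta$ pulse per period. Moreover $\sup_te^{-t}G(t)>1$.
\end{itemize}
This covers pulse trains, arbitrary integrable waveforms, and a constant bias.
Condition (A1) is clear.
The function $e^{-t}G(t)$ is a sum of two bounded, right-continuous, periodic functions.
For some $\varepsilon_0>0$ it therefore exceeds $1+2\varepsilon_0$ on a set of times with bounded gaps, and (A2) follows.

We keep the stable state, the pattern $\pi$, and the number $\eta$ of section~\ref{sec3}.
By Theorem~\ref{gain}, we may compute the firing rate from whichever $\eta$-trajectories are convenient.

Suppose first that the inputs have a common period.
Take a grid with this period and with charge at most $\eta$ between grid times, and let the top cluster fire at a grid time exactly when its potential is at least $1$.
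Up to shifts by the period there are finitely many configurations.
This $\eta$-trajectory is therefore eventually periodic, with a multiple of the input period, and Eq.~(\ref{rate}) holds.

Now let $T_1/T_2$ be irrational, and put $\Gamma=\mathbb ZT_1+\mathbb ZT_2$.
Choose $\lambda_l$ so that the pulses of $J_l$, if any, occur at $\lambda_l+\mathbb ZT_l$.
We call these times the \emph{markers} of type $l$.
Markers of different types coincide at most once, and we list the later markers as $b_1<b_2<\cdots$.
The \emph{phase} $x_i$ is the time of the latest marker of type 1, minus that of the latest marker of type 2, up to and including $b_i$.
It lies in $(0,T_2)$ if $b_i$ has type 1 and in $(-T_1,0)$ if $b_i$ has type 2.
At the next marker it increases by $T_1$ or decreases by $T_2$.
Thus $x_{i+1}=Rx_i$, where $R$ is the irrational rotation by $T_1$ on a circle of length $T_1+T_2$.

We need two facts about this rotation.
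The first is Hecke's theorem~\cite{Hecke}: if the length of an arc is a multiple of the rotation angle modulo the circumference, then the number of visits to the arc in $i$ steps differs from $i$ times its relative length by a bounded amount.
For an arc of length $\gamma\in\Gamma$, this gives
\begin{equation}
\#\{i:b_i\le t,\ x_i\in\text{arc}\}=\frac{\gamma t}{T_1T_2}+O(1).\label{hecke}
\end{equation}
Note that $\gamma/(T_1T_2)\in\mathbb Z/T_1+\mathbb Z/T_2$.
The second fact concerns finite systems driven by $R$.

\begin{lemma}\label{auto}
Let $S$ be a finite set, and let maps $\Phi(x):S\to S$ be defined and locally constant for $x$ outside a finite subset $E$ of the circle.
Let $\kappa$ be a function on $S$ that no $\Phi(x)$ increases.
There is $\ell$ with the following property.
If $x_0,\dots,x_\ell\notin E$ are consecutive points of an orbit of $R$, then $\Phi(x_\ell)$ maps
$\Phi(x_{\ell-1})\cdots\Phi(x_0)S$ bijectively onto $\Phi(x_\ell)\cdots\Phi(x_1)S$ and preserves $\kappa$ on it.
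\end{lemma}
\begin{proof}
Among all orbit segments avoiding $E$, choose one whose composed map has the smallest image and, subject to this, the smallest sum of $\kappa$ over the image.
Any segment that contains a segment with this composed map attains both minima too.
The same composed map occurs for an open arc of starting points, and every orbit visits this arc with uniformly bounded gaps.
So for large $\ell$, both sets in the statement attain the two minima.
The same is true of $\Phi(x_\ell)\cdots\Phi(x_0)S$, which is the image of the first set and a subset of the second.
The assertions follow.
\end{proof}

To construct such a system, divide each gap between consecutive markers into the same number of equal cells, so many that each open cell carries charge at most $\eta/2$.
Let $D$ bound the number of points of this grid in a time interval of length $L$.
An element of $S$ records the volley count modulo $k$ and the ages of the last $k$ volleys, measured in grid steps and at most $D$.
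We add an absorbing element $\dagger$, and we put $\kappa=0$ at $\dagger$ and $\kappa=1$ elsewhere.

For given ages, the potential of a cluster at a grid time in $(b_{i-1},b_i]$ is a function of $x_i$.
It is uniformly continuous on every arc on which the types of the last $D+3$ markers are fixed.
Indeed, on such an arc the relevant time differences are affine in $x_i$, and the same pulses are included in the potential.
These arcs have end points in $\Gamma$.
Since $\Gamma$ is dense, we can subdivide them at points of $\Gamma$ so that each of these finitely many functions varies by less than $\eta/2$ on each arc.
Let $E$ be the set of end points, and select one phase inside each arc.

The map $\Phi(x)$ runs through the grid times of one gap and computes all potentials with the phase selected for the arc of $x$.
It fires the top cluster exactly when the computed potential is at least $1$.
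It returns $\dagger$ if such a volley would lift another computed potential to $1$ or above, or if an age exceeds $D$.
Any orbit that avoids $\dagger$ describes, after its first step, an $\eta$-trajectory with pattern $\pi$.

At least one such orbit exists.
Starting from the stable state, use the true potentials and threshold $1$ at the initial time and at the grid times.
Continue until every cluster has fired on the grid and $x_i$ has left $E$ for good, and use $\Phi$ afterwards.
By (S) and (A2), this orbit never reaches $\dagger$.

By Lemma~\ref{auto}, the elements other than $\dagger$ of the sets $\Phi(x_i)\cdots\Phi(x_{i-\ell+1})S$ form a fixed number $d\ge1$ of orbits for large $i$.
The total number of volleys that they fire in $(b_{i-1},b_i]$ is an integer-valued function of $x_i$, and it is constant on finitely many arcs with end points in $\Gamma$.
By Eq.~(\ref{hecke}), the sum of their $d$ counts is $(m_1/T_1+m_2/T_2)t+O(1)$ with integers $m_1,m_2$.
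By Theorem~\ref{gain}, each of these counts is within a bounded distance of the count $M$ of any $\eta$-trajectory that keeps $\pi$. Therefore
\begin{equation}
M(t)=k\rho_\pi t+O(1),\label{count}
\end{equation}
where $\rho_\pi$ has the form (\ref{rate}) with $K=kd$.

In both cases, the rate can be calculated without knowing the stable state.
Put $H^*(s)=\sup_{s'<s}H_1(s')$.
Starting from $s_0=\cdots=s_{1-k}=2t$, define for $n=0,-1,-2,\dots$
\begin{equation}
s_{n-k}=\min\Bigl\{s:G(s)\ge H^*(s_n)+\sum_{j=1}^{k-1}u_{n-j}e^{s_{n-j}}\Bigr\}.\label{rec}
\end{equation}
Let $Q(t)$ be the least $q$ with $s_{-q}<t$.
The right side of Eq.~(\ref{rec}) is nondecreasing in every argument, so we can compare it with the fast and slow runs.

For large $n$, Eqs.~(\ref{inc}) and (\ref{fast}) give $H^*(t^+_n)\le z^+_n$.
Times before the start of the run do not matter here, because $H^*$ tends to infinity by (A2).
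Equation~(\ref{slow}) gives $H^*(s)\ge z^-_n$ for $s>t^-_n$.
Shift the indices of each run by a multiple of $k$ so that
\begin{equation}
t^-_n<s_n\le t^+_n\label{sand}
\end{equation}
holds for $-k<n\le0$, with $|M^\pm(2t)|\le2k$.
If (\ref{sand}) holds at the indices $n-k+1,\dots,n$, then by Eq.~(\ref{z}) the level required of $G$ in Eq.~(\ref{rec}) is greater than $G(t^-_{n-k})$ and at most $G(t^+_{n-k})$.
Hence (\ref{sand}) holds at $n-k$.
The difference $t^+_n-t^-_n$ is bounded, so for large $t$ this induction continues until $s_n<t$.
With Eq.~(\ref{count}) we obtain $Q(t)=k\rho_\pi t+O(1)$.
We summarize these results.

\begin{theorem}\label{lock}
Assume (P), and let $\pi$ be the pattern of a stable cluster state.
Along every $\eta$-trajectory that keeps $\pi$ forever, with $\eta$ as in Theorem~\ref{gain}, each neuron fires $\rho_\pi t+O(1)$ spikes up to time $t$.
The rate $\rho_\pi$ has the form (\ref{rate}), and
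\begin{equation}
\rho_\pi=\lim_{t\to\infty}\frac{Q(t)}{kt}.\label{limit}
\end{equation}
\end{theorem}

\section{Synchrony under weak noise}\label{sec5}
We now show that weak noise destroys every pattern that has no stable state.
We use the following escape noise (cf.~Ref.~\cite{PG}).
A neuron fires with certainty when its potential reaches $1+\varepsilon$.
While its potential lies in the band $[1-\varepsilon,1+\varepsilon)$, it fires spontaneously at a fixed positive rate.
It also fires with probability $1/2$ each time an input pulse or a spike leaves it in the band, the spikes of a volley being delivered one at a time.
All random choices are independent, also between neurons.

Volleys almost surely do not accumulate.
Just before an accumulation time there would be no input pulse, no merger, and no spontaneous spike.
Each volley would then begin at potential $1+\varepsilon$ after a vanishingly small input charge.
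So the preceding volley would have left that cluster in the band without triggering it.
This requires an unbroken infinite sequence of failed trials, which has probability zero.
The noisy dynamics is thus a Markov process whose paths are $\varepsilon$-trajectories.

There are finitely many patterns.
We take $\varepsilon>0$ smaller than the number $\eta$ of each pattern that has a stable state.
The number of clusters $k(t)$ is nonincreasing and eventually equals some $k(\infty)$.
Let $\mathcal F_t$ be the history up to time $t$. By martingale convergence, almost surely
\begin{equation}
\Pr(\text{later merger}\mid\mathcal F_t)\le k(t)-\mathbb E[k(\infty)\mid\mathcal F_t]\to0.\label{levy}
\end{equation}

Fix a time $s_0$ without a pulse and, if $T_1/T_2$ is irrational, later than any coincidence of markers.
Choose $\sigma_j\to\infty$ that tend to zero modulo both periods.
If the periods are commensurate, take multiples of a common period.
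On bounded intervals, the input seen from $s_0+\sigma_j$ converges to the input seen from $s_0$: the pulses keep their order and move by $o(1)$, and the cumulative charge of the remaining part converges uniformly.

Consider a path that satisfies Eq.~(\ref{levy}) and has a final pattern $\pi$ with $k\ge2$.
Along a subsequence, the potentials at the times $s_0+\sigma_j$ converge to a vector $V^*$.
Once all neurons have fired, different clusters are separated by at least $e^{-L}\min_iw_i$.
So $V^*$ also has the pattern $\pi$.
We claim that the state $(s_0,V^*)$ is $\varepsilon/2$-stable.

Otherwise, some finite $\varepsilon/2$-trajectory from this state ends with its first merger.
Each of its spikes occurs at a potential of at least $1-\varepsilon/2$, and all silent neurons stay below $1+\varepsilon/2$.
The noisy network can make the same decisions as long as its potentials are within $\varepsilon/2$ of these.
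A volley at an input pulse is triggered by the corresponding pulse with probability at least $1/2$.
Any other volley occurs in a prescribed short window after its due time with probability bounded below.
The same is true of the required silences, which involve a bounded time and a bounded number of trials.
At the last volley the second cluster joins with probability at least $1/2$.

The potentials depend continuously on the initial values, the input phases, and the volley times, as long as the order of volleys and pulses is unchanged.
Hence the errors stay below $\varepsilon/2$ if the windows are short and $j$ is large.
Along the subsequence, the conditional probability of a merger is then bounded away from zero, contrary to Eq.~(\ref{levy}).
This proves the claim. Thus $\pi$ has a stable state, and Theorem~\ref{lock} applies to the path.

\begin{theorem}\label{noise}
Assume (P), and let the width $\varepsilon>0$ of the escape noise be sufficiently small.
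From every initial state, almost surely, one of the following occurs.
Either the network synchronizes in finite time, or its final pattern $\pi$ has a stable cluster state and each neuron fires $\rho_\pi t+O(1)$ spikes, with $\rho_\pi$ given by Eqs.~(\ref{rate}) and (\ref{limit}).
\end{theorem}

\section{Synchrony with two pulse trains and no noise}\label{sec6}
We turn to inputs of the form used in Ref.~\cite{HA},
\begin{equation}
J_l(t)=a_l\sum_{j\in\mathbb Z}\delta(t-\lambda_l-jT_l),\qquad a_l>0.\label{pulses}
\end{equation}
We assume that $T_1/T_2$ is irrational and $\lambda_1-\lambda_2\notin\Gamma$, so that the pulses never coincide.
With $\tau$ and $\theta$ restored, condition (P) reads
\begin{equation}
\theta<\frac{a_1}{1-e^{-T_1/\tau}}+\frac{a_2}{1-e^{-T_2/\tau}}.\label{drive}
\end{equation}
We show that the drift of the relative phase of the two trains does the work of the noise.

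After the initial time, the noiseless network fires only at pulses.
Once every neuron has fired at a pulse, the state is determined by the \emph{ages} of the neurons, that is, the numbers of pulses since their last spikes.
This is because no neuron fires twice between two spikes of another.
The ages are bounded by some $D$, and we put $S=\{0,\dots,D\}^N$.
Clusters are groups of equal age, and older clusters have higher potentials.

For given ages, let $P_j(x)$ be the potential of the $j$th oldest cluster at a pulse of phase $x$, plus the total weight of the older clusters.
We call these functions \emph{tests}.
The cluster fires exactly when $P_1,\dots,P_j\ge\theta$.
This defines $\Phi(x):S\to S$, if we cap the ages at $D$.
The number of clusters $\kappa$ is never increased.

Outside a finite set $E_0\subset\Gamma$, the types of the last $D+1$ pulses are locally constant in $x$.
On each of the resulting arcs, a test has the form
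\begin{equation}
P(x)=\alpha(\tau)+\beta(\tau)e^{-|x|/\tau}.\label{test}
\end{equation}
Here $\alpha$ collects the pulses of the current type, the volleys at those pulses, and the weights of the older clusters.
The second term collects the pulses of the other type $l$ and the volleys at them.
Thus either $\beta=0$, or $\beta=\sum_{j=0}^{j_0}c_je^{-jT_l/\tau}$ with all $c_j>0$.
For fixed weights, amplitudes, and periods, the possible functions $\alpha$ and $\beta$ form a countable family, even when all $D$ are allowed.

A solution of $P(x)=\theta$ with $\beta\ne0$ is a \emph{critical phase}. It satisfies $e^{|x|/\tau}=\beta/(\theta-\alpha)$.
We need the following condition.
\begin{itemize}
\item[(G)] No test is identically $\theta$ on an arc, no critical phase lies in $\Gamma$, and no two distinct critical phases differ by an element of $\Gamma$.
\end{itemize}
The first two requirements exclude countably many $\theta$ for each $\tau$.
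If two critical phases of opposite signs differ by an element of $\Gamma$, then
$\beta\beta'=e^{\gamma/\tau}(\theta-\alpha)(\theta-\alpha')$ for some $\gamma\in\Gamma$.
This equation has at most two solutions $\theta$.
If they have the same sign, then
\begin{equation}
\beta(\theta-\alpha')=e^{\gamma/\tau}\beta'(\theta-\alpha),\qquad\gamma\in\Gamma\setminus\{0\}.
\end{equation}
This has at most one solution $\theta$, unless $\beta=e^{\gamma/\tau}\beta'$.
The last equation is analytic in $\tau>0$, and it is not an identity, because $\beta/\beta'$ has a finite positive limit as $\tau\to0$.
It therefore holds for at most countably many $\tau$.
Consequently (G) holds for all $\tau$ outside a countable set and, given such a $\tau$, for all $\theta$ outside a countable set.

Assume (G) and return to units with $\tau=\theta=1$.
Let $C$ be the finite set of critical phases, put $E=E_0\cup C$, and take $\ell$ from Lemma~\ref{auto}.
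By (G), each $c\in C$ has a closed arc $B_c$ around it such that $B_c\cap E=\{c\}$ and such that the arcs $R^jB_c$ with $0<|j|\le\ell$ meet neither $E$ nor any $B_{c'}$.
There is also $\mu>0$ such that every test satisfies
\begin{equation}
|P(x)-1|>\mu,\quad\text{unless $x\in B_c$ and $P(c)=1$.}\label{margin}
\end{equation}

If a pulse has phase $x\in B_c$, we call each map $\Phi(x')$ with $x'\in B_c\setminus\{c\}$ \emph{admissible} at that pulse.
At the other pulses only $\Phi(x)$ is admissible.
By Eq.~(\ref{test}), all tests that equal $1$ at $c$ exceed $1$ on the same side of $c$.
The noiseless dynamics is therefore admissible even when $x=c$.

Among $\ell+1$ consecutive pulses, at most one has its phase in an arc $B_c$.
Shifting all their phases by $x'-x$ leaves the other $\ell$ maps unchanged.
Hence any $\ell+1$ consecutive admissible maps occur along a true orbit of $R$.
By Lemma~\ref{auto}, after $\ell$ admissible steps no admissible step can reduce the number of clusters.

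Follow the noiseless network for a time $L$ and then through $\ell$ further pulses.
Suppose that at least two clusters remain, and consider the state at the next pulse.
We claim that it is $\varepsilon$-stable if $\varepsilon(1+3W)<\mu$.
We prove three assertions about any $\varepsilon$-trajectory from it, by induction over the pulses.
It has at most one volley from each pulse until just before the next.
This volley follows the pulse by at most $3\varepsilon$.
The ages evolve by admissible maps.

At the current pulse, the earlier delays change the values of the tests by at most $3\varepsilon W$.
If $P_1<1-\mu$, no neuron can fire before the next pulse, in agreement with the noiseless step.
Suppose instead that $P_1\ge1-\mu$.
Then $P_2<1-\mu$, since otherwise Eq.~(\ref{margin}) would provide an admissible map that merges the two oldest clusters.
So the only possible volley before the next pulse is that of the top cluster alone, and it leaves all potentials below $1-\varepsilon$.

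If this volley occurs, the step is admissible by Eq.~(\ref{margin}).
If it occurs after the pulse, then the top potential was below $1+\varepsilon$ at the pulse and is at least $1-\varepsilon$ at the volley.
The delay is thus at most $\log[(1+\varepsilon)/(1-\varepsilon)]\le3\varepsilon$.
If no volley occurs, then $P_1<1+\mu$.
By Eq.~(\ref{margin}), the phase lies in an arc $B_c$ with $P_1(c)=1$, and silence is admissible.
This completes the induction.
No merger occurs, so the state is stable and Theorem~\ref{lock} applies.

\begin{theorem}\label{det}
Fix $N$, the positive weights, and the amplitudes and periods in Eq.~(\ref{pulses}), with $T_1/T_2$ irrational.
Let $\tau$ lie outside a countable set, and let $\theta>0$ satisfy Eq.~(\ref{drive}) and lie outside a countable set that depends on $\tau$.
Then there is $t^*<\infty$ such that, for all offsets with $\lambda_1-\lambda_2\notin\Gamma$ and every initial state, the noiseless network is either synchronized or in a stable cluster state after time $t^*$.
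In the second case each neuron fires $\rho_\pi t+O(1)$ spikes, with $\rho_\pi$ given by Eqs.~(\ref{rate}) and (\ref{limit}).
\end{theorem}

Theorems~\ref{noise} and \ref{det} yield a condition for synchrony that involves only the input and the network parameters.

\begin{corollary}
Suppose that there is no pattern with $k\ge2$ for which the limit (\ref{limit}) exists and has the form (\ref{rate}).
Then the network synchronizes from every initial state, almost surely in the setting of Theorem~\ref{noise} and within time $t^*$ in the setting of Theorem~\ref{det}.
\end{corollary}

\section{Summary and discussion}\label{sec7}
We have shown that, in the network (\ref{model}), a stable cluster state cannot change its firing rate in response to a small bias.
With two periodic inputs, and under the hypotheses of Theorem~\ref{noise} or \ref{det}, only two outcomes remain:
\begin{enumerate}
\item[(1)] All neurons fire simultaneously after a finite time.
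\item[(2)] Several clusters fire in turn, at one of finitely many rates that are rational combinations of the input frequencies.
\end{enumerate}
In particular, any other firing rate implies complete synchrony.

Both outcomes occur.
For the pulse trains of section~\ref{sec6}, put $a=\min_la_l$, $a'=\max_la_l$, and $T=\min_lT_l$, and take two clusters of weight $W/2$. If
\begin{equation}
a'+\frac W2<1<a+\Bigl(a+\frac W2\Bigr)e^{-T},
\end{equation}
then the clusters can fire at alternate pulses.
The first inequality prevents a merger, and the second ensures that the next pulse fires the waiting cluster.
This state is stable and has $\rho=(1/T_1+1/T_2)/2$. An example is $a=a'=0.6$ and $W=T=0.5$.
In contrast, a constant input has every period, so Theorem~\ref{lock} excludes stable cluster states, in agreement with Ref.~\cite{MS}.
Strong coupling also excludes them.
The lightest cluster receives at least $W/2$ between its spikes, so (S) fails when $W\ge2e^L$.
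Thus, with simultaneous firing as the criterion, this network has no counterpart of the loss of synchrony at strong coupling found in Ref.~\cite{HA}.

Equation~(\ref{rec}) is an exact counterpart of the self-consistency used there.
For a constant input $I>1$ and $k$ equal clusters, substitute $s_n=nT/k$, where $T$ is now the firing period.
As $k\to\infty$ we obtain $1=(I+W/T)(1-e^{-T})$.
This is the firing condition for one neuron that receives the additional effective input $W/T$.

The results have several limitations.
The condition in the Corollary is only sufficient, and we have estimated neither $t^*$ nor the size of the parameter regions with locked clusters.
Without noise, we have proved the alternative only for two pulse trains with generic parameters. For smooth inputs or an added bias, Theorem~\ref{lock} still describes all stable cluster states, but we have not shown that trajectories must synchronize or reach them.
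The proofs also use identical neurons, weights that depend only on the sender, and instantaneous synapses.

Finally, we comment on the origin of the method.
Lemma~\ref{order} is an analog for spike times of the fact that competitive systems preserve order backward in time~\cite{Hirsch}.
Words with a smallest image are a standard tool in automata theory~\cite{BPR}, and Lemma~\ref{auto} is a simple instance of their use.
The comparison of two smallest images that differ in one element is borrowed from work on the road coloring problem~\cite{Kari,Trahtman}.
In section~\ref{sec3}, this comparison shows that a changed firing decision can gain or lose only whole cycles of the network, and the order property shows that it gains or loses none.

\end{document}
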